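# Dimension reduction without structural adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure adaptive method estimates the index space of a multi-index model by repeatedly refining a linear average derivative estimate. We ask whether this iteration is needed. For a random design with an unknown, possibly discontinuous density, the best estimate that is linear in the responses has accuracy $n^{-1/2}$ if the effective dimension $m$ is at most 3, $(\log n/n)^{1/2}$ if $m=4$, and $n^{-2/m}$ if $m\ge5$. For $m\le3$ we find the exact constant under every design law. It is given by the torsional rigidity of the design and grows like $2d^2/\pi$ on the $d$-dimensional cube. One adaptation step reduces it to $O(d)$ and, for $m=4$, removes the logarithm.

*Key words and phrases.* Multi-index model, index space, average derivative, linear minimax risk, torsional rigidity.

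## 1. Introduction

We observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g(Tx),\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in[-1,1]^d$, the link $g$ is unknown, and $T$ is an unknown $m\times d$ matrix with $TT^\top=I_m$ and $m<d$. The target is the *index space* $\mathscr I=\operatorname{Im}T^\top$, or equivalently its projector $\Pi=T^\top T$.

Averages of the gradient of $f$ lie in $\mathscr I$, and they can be estimated by weighted sums of the $Y_i$. The root-$n$ results for such estimates require a smooth design density [Härdle and Stoker (1989), Powell, Stock and Stoker (1989), Delyon and Portier (2013)] or a known one [Yuan, Xu, Kpotufe and Hsu (2023)].

Hristache, Juditsky, Polzehl and Spokoiny [(2001); henceforth HJPS] avoid both requirements. They start from a linear estimate of accuracy $n^{-1/(4\vee d)}$ and recompute its weights about $2\log n$ times, each time using the current estimate of $\mathscr I$. This *structural adaptation* gives the rate $n^{-1/2}$ for $m\le3$. A variant due to Dalalyan, Juditsky and Spokoiny (2008) attains $n^{-1/2}\vee n^{-2/m}$, up to logarithms, for all $m$.

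We ask how much of this improvement is due to adaptation, and how much to an imperfect choice of the first weights. In other words, *how close to $\mathscr I$ can a weighted sum of the responses be, if the weights are fixed before the responses are seen?* For random designs we answer this completely. In particular, the range $m\le3$ of HJPS turns out to be exactly the range in which the rate $n^{-1/2}$ needs no iteration.

Our weights are minimax linear weights in the sense of Donoho (1994). The principle that such weights need no smoothness of the design, when the function class is Donsker, is due to Hirshberg and Wager (2021). Our upper bound for $m\le3$ is an instance of it. Newey and Stoker (1993) studied the efficiency of weighted average derivatives and found the optimal weight for elliptical designs. The main new results here are the lower bounds over *all* linear estimates, especially at $m=4$, and the exact constant for an arbitrary design law.

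Section 2 defines the risk and explains the ideas. Section 3 describes the procedure and Section 4 states the results. Section 5 discusses their scope. The proofs are in Appendix A, and some standard inequalities are in Appendix B.

## 2. Basic ideas

Let $\mathscr G_m$ be the set of $g\in C^2(\mathbb R^m)$ whose partial derivatives of orders 0, 1 and 2 are bounded by one. Let $\mathscr F_m$ be the set of functions $g(Tx)$ with $g\in\mathscr G_m$ and $TT^\top=I_m$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

### 2.1. Linear estimates and their risk

A *linear estimate* is a vector $\hat\beta=\sum_iw_iY_i$ whose weights $w_i\in\mathbb R^d$ depend on the design only. We call the weights *calibrated* if they recover the slope of every affine function:

$$\sum_iw_i=0,\qquad \sum_iw_iX_i^\top=I. \tag{2.1}$$

This fixes the scale of $\hat\beta$. The least squares slope is calibrated. So is the first-step estimate of HJPS with test function 1, for any bandwidth.

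As in HJPS, we work conditionally on the design and measure the distance from $\hat\beta$ to $\mathscr I$. With error variance $\sigma^2$, the maximal mean squared distance is

$$r(w)=\sup_{T,\ g\in\mathscr G_m}\Big\{\Big|(I-\Pi)\sum_iw_ig(TX_i)\Big|^2+\sigma^2\sum_i|(I-\Pi)w_i|^2\Big\}. \tag{2.2}$$

The *linear minimax risk* $R_n$ is the infimum of $r(w)$ over calibrated weights, with $\inf\emptyset=\infty$.

Let $b(w)^2$ be the supremum of the first term in (2.2). Averaging the second term over $\Pi$ gives

$$r(w)\ge\max\Big\{b(w)^2,\ \sigma^2(1-m/d)\sum_i|w_i|^2\Big\}. \tag{2.3}$$

Taking the trace in (2.1) shows that $\sum_i|w_i|\ge1$. Hence $R_n\ge\sigma^2(1-m/d)/n$ for every design.

### 2.2. Unbiased weights are gradients

The weights define a vector measure $\sum_iw_i\delta_{X_i}$. The next lemma shows that the only vector measures with no bias are those of weighted average derivatives. Derivatives of measures are taken in the sense of distributions.

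**Lemma 2.1.** *Let $\nu$ be a finite $\mathbb R^d$-valued measure supported in a compact convex set $K$. The following are equivalent.*

*(a) $(I-\Pi)\int g(Tx)\,\nu(dx)=0$ for all $T$ and all $g\in\mathscr G_m$.*

*(b) $\partial_j\nu_k=\partial_k\nu_j$ for all $j,k$.*

*(c) $\nu=-\nabla\psi$ for an integrable function $\psi$ supported in $K$.*

*In this case $\int d\nu=0$ and $\int\nu(dx)\,x^\top=(\int\psi)I$.*

For a design with density $p$, this suggests $w_i\approx-\nabla\psi(X_i)/(np(X_i))$. The variance is then proportional to $\int|\nabla\psi|^2/p$. Minimizing this integral subject to $\int\psi=1$ is the torsion problem of elasticity.

### 2.3. The critical dimension

A measure carried by $n$ points can only approximate a gradient. Heuristically, the oscillations of a link at scale $h$ can exploit sampling fluctuations to create a bias of order $h^{2-m/2}n^{-1/2}$. For $m\le3$ the coarse scales dominate, and the weights can be corrected there. For $m\ge5$ the finest scale $h=n^{-1/m}$ dominates.

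For $m=4$ all scales contribute equally, as in the planar matching theorem of Ajtai, Komlós and Tusnády (1984). The additional difficulty is that our weights are chosen after seeing the design. We must show that no such choice cancels the fluctuations in all projections at once.

## 3. Estimation procedure

The inputs are the dimension $m$, an integer $k<d$, and compactly supported $C^1$ test functions $\psi_1,\dots,\psi_L$. The default is $k=m$. Put $\beta_\ell(f)=\int\psi_\ell\nabla f\,dx$, and let $\mathscr B^*$ be the matrix with these columns.

1. For each $\ell$, find the weights $w_{1,\ell},\dots,w_{n,\ell}$ that minimize the strictly convex function
$$\sup_{f\in\mathscr F_k}\Big|\sum_iw_if(X_i)-\beta_\ell(f)\Big|^2+\sum_i|w_i|^2. \tag{3.1}$$
2. Form the matrix $\widehat{\mathscr B}$ with columns $\hat\beta_\ell=\sum_iw_{i,\ell}Y_i$.
3. Let $\widehat\Pi$ be the projector onto the $m$ leading left singular vectors of $\widehat{\mathscr B}$.

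Step 1 uses no responses, no bandwidth and no density estimate. Step 3 is the principal component step of HJPS.

## 4. Main results

### 4.1. Assumptions

**Assumption 1 (Sampling).** The $X_i$ are i.i.d. with a law $P$ on $[-1,1]^d$. The errors are i.i.d., independent of the design, and have mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 2 (Design).** The law $P$ has a bounded density $p$, which is bounded away from zero on some open ball $B_0$.

"With high probability" (w.h.p.) refers to an event that depends on the design only and whose probability tends to one. Positive constants $c,C$ may depend on $d,m,P,\sigma$ and the inputs of the procedure. Set

$$\delta_{n,m}=\begin{cases}n^{-1/2},&m\le3,\\ (\log n/n)^{1/2},&m=4,\\ n^{-2/m},&m\ge5.\end{cases}$$

### 4.2. Estimation of the index space

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let the $\psi_\ell$ be supported in $B_0$. W.h.p. the following holds for all $f$ in the convex hull of $\mathscr F_k$ that have the form (1.1). If the $m$th eigenvalue $\lambda_m$ of $\mathscr B^*\mathscr B^{*\top}$ is positive, then*

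$$\mathbf E\big(\|\widehat\Pi-\Pi\|_2^2\,\big|\,X_1,\dots,X_n\big)\le C\lambda_m^{-1}\delta_{n,k}^2.$$

With $k=m$, one pass attains the rates proved for both iterative procedures cited above. With $k=3$, the rate is $n^{-1/2}$ for *any* $m$, provided that $f$ is a mixture of functions of at most three indices each.

### 4.3. The linear minimax rate

**Theorem 4.2.** *Under Assumptions 1 and 2, for every $m<d$, w.h.p.*

$$c\,\delta_{n,m}^2\le R_n\le C\,\delta_{n,m}^2.$$

**Remark 4.1.** The lower bound allows the weights to depend on $p$. It concerns guarantees that hold for all links given the design. If $p$ is known and the design is drawn after $f$ is fixed, the rate $n^{-1/2}$ is available for all $m$; see Yuan et al. (2023).

### 4.4. The exact constant

Call $W\in L^2(P;\mathbb R^d)$ *admissible* if $W\,dP=-\nabla\psi$ for a compactly supported integrable $\psi$ with $\int\psi=1$. Define

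$$V(P)=\inf_{W\text{ admissible}}\ \max_\Pi\ \mathbf E|(I-\Pi)W(X)|^2\in(0,\infty].$$

The next result does not require a design density.

**Theorem 4.3.** *Let $m\le3$ and let Assumption 1 hold. Then $nR_n\to\sigma^2V(P)$ in probability.*

**Corollary 4.1.**

*(i) If $\operatorname{Cov}X=s^2I$ with $s>0$, then $V(P)\ge(d-m)/s^2$. Equality holds if and only if $P$ is spherically symmetric about its mean.*

*(ii) Let $P$ have a density $p$ that lies between two positive constants on an open convex set $\Omega$ and vanishes elsewhere. Let $\tau=\int_\Omega u$, where $u\in H_0^1(\Omega)$ solves $-\operatorname{div}(p^{-1}\nabla u)=1$. Then*

$$(1-m/d)/\tau\le V(P)\le1/\tau.$$

*The left inequality is an equality if $P$ is invariant under permutations and sign changes of the coordinates.*

*(iii) For the uniform law on $[-1,1]^d$ and fixed $m$, we have $V(P)\sim2d^2/\pi$ as $d\to\infty$.*

*(iv) If the support of $P$ is Lebesgue null and has connected complement, then $V(P)=\infty$.*

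For a uniform design, $\tau$ is the torsional rigidity of $\Omega$ per unit volume [Pólya and Szegő (1951), up to normalization]. The bound in (i) is the risk of least squares in the linear model, and its equality case is closely related to Eaton (1986). By (i) and (iv), for $m\le3$ a linear estimate attains this bound under the uniform law on a sphere, while none attains the rate $n^{-1/2}$ on a hemisphere.

### 4.5. The gain from one adaptation step

A pilot estimate from an independent sample confines $\Pi$ to a small ball. Let $R_n(\Pi_0,\rho)$ be defined like $R_n$, with the supremum in (2.2) restricted to $\|\Pi-\Pi_0\|\le\rho$.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold. The following bounds hold with probability tending to one, uniformly in $\Pi_0$.*

*(i) If $m=4$ and $\rho\le n^{-1/4}$, then $R_n(\Pi_0,\rho)\le C/n$.*

*(ii) If $m\le3$, $\rho=o(n^{-1/4})$ and $P$ is uniform on $[-1,1]^d$, then $R_n(\Pi_0,\rho)\le C_0\sigma^2d/n$ with an absolute constant $C_0$.*

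In both cases Theorem 4.1 supplies a sufficiently accurate pilot.

## 5. Conclusions and outlook

Under a random design, structural adaptation does not improve the rate for $m\le3$. It can improve the constant, and on the cube it gains a factor of order $d$. This agrees with the simulations of HJPS, where the benefit of iterating grows with $d$. At $m=4$ adaptation also improves the rate.

Our lower bounds concern linear estimates only. They do not cover nonlinear pooling of several average derivatives, as in Newey and Stoker (1993). The upper bounds use the randomness of the design, whereas HJPS also treat deterministic designs. Finally, (3.1) is convex but involves a supremum over a function class, and we make no claim about its practical cost. A fast approximation to these weights would be useful.

## Appendix A: Proofs

### A.1. Construction of weights

**Proposition A.1.** *Let Assumption 1 hold. Let $W\in L^2(P;\mathbb R^d)$, and assume that $W$ is bounded if $m\ge4$. There are weights such that $\max_i|nw_i-W(X_i)|\to0$ in probability and*

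$$\Delta:=\sup_{f\in\mathscr F_m}\Big|\sum_iw_if(X_i)-\mathbf E(Wf)(X)\Big|$$

*is $o_P(n^{-1/2})$ for $m\le3$, and at most $C\delta_{n,m}$ w.h.p. for $m\ge4$. If $\mathbf EW=0$ and $\mathbf EWX^\top=I$, the weights can be taken calibrated w.h.p.*

**Proof.** Put $Z_n(f)=n^{-1}\sum_i(Wf)(X_i)-\mathbf E(Wf)(X)$.

*The case $m\le3$.* Partition the cube into cells $Q$ of diameter at most $\epsilon$, and ignore those with $P(Q)=0$. Let $n_Q$ be the number of design points in $Q$. For $X_i\in Q$ set

$$w_i=W(X_i)/n-Z_n(1_Q)/n_Q.$$

Let $\hat f_Q$ and $\bar f_Q$ be the empirical and population means of $f$ on $Q$, and let $\bar f=\sum_Q\bar f_Q1_Q$. Then

$$\sum_iw_if(X_i)-\mathbf E(Wf)=Z_n(f-\bar f)-\sum_QZ_n(1_Q)(\hat f_Q-\bar f_Q).$$

The class $\mathscr F_m$ is totally bounded in the sup-norm, so $\hat f_Q-\bar f_Q\to0$ uniformly in $f$. For fixed $\epsilon$, the last sum is therefore $o_P(n^{-1/2})$, and $\max_i|nw_i-W(X_i)|=O_P(n^{-1/2})$.

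The functions $f-\bar f$ are bounded by $C\epsilon$ and satisfy the same entropy bound as $\mathscr F_m$. By (B.4) with $\eta=0$,

$$\mathbf E\sup_f|Z_n(f-\bar f)|\le C\epsilon^{1-m/4}n^{-1/2}.$$

It remains to let $\epsilon$ tend to zero sufficiently slowly.

*The case $m\ge5$.* Take $w_i=W(X_i)/n$. Then (B.4) with $\eta=n^{-2/m}$ gives $\mathbf E\Delta\le C\delta_{n,m}$. The bounded differences inequality gives the bound w.h.p.

*The case $m=4$.* Take the same weights and first fix $T$. Multiply $g$ by a fixed cutoff equal to one on $\{|u|\le\sqrt d\}$, and expand the product in a Fourier series on a larger cube. The coefficients satisfy $\sum_{z\in\mathbb Z^4}(1+|z|)^4|c_z|^2\le C$.

Convolution with a symmetric band-limited Schwartz kernel of bandwidth $n^{-1/4}$ changes this function by at most $Cn^{-1/2}$. It leaves only frequencies $|z|\le Cn^{1/4}$. By Cauchy–Schwarz,

$$\mathbf E\sup_g|Z_n(g\circ T)|\le Cn^{-1/2}+C\Big(\frac1n\sum_{|z|\le Cn^{1/4}}(1+|z|)^{-4}\Big)^{1/2}\le C\delta_{n,4}.$$

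By bounded differences, the supremum exceeds its mean by $y\delta_{n,4}$ with probability at most $n^{-cy^2}$. Choose $y$ large and take a union bound over a $1/n$-net of matrices $T$. This suffices because the supremum is Lipschitz in $T$.

*Calibration.* The two moment conditions imply that $\operatorname{Cov}X$ is nonsingular. Let $z_i=(1,X_i^\top)^\top$ and $D=\sum_iw_iz_i^\top-(0,I)$. On the cube, the functions $1,x_1,\dots,x_d$ are multiples of members of $\mathscr F_m$, so $\|D\|\le C\Delta$. Subtract $D(\sum_jz_jz_j^\top)^{-1}z_i$ from $w_i$. This enforces (2.1), and w.h.p. it moves each weight by at most $C\Delta/n$. □

### A.2. Proof of Theorem 4.1

The function $W=-\nabla\psi_\ell/p$ is bounded, and $\mathbf E(Wf)=\beta_\ell(f)$. By Proposition A.1 with $k$ in place of $m$, the minimum of (3.1) is at most $C\delta_{n,k}^2$ w.h.p. The bias is linear in $f$. Hence the conditional mean of $\|\widehat{\mathscr B}-\mathscr B^*\|_2^2$ is at most $C\delta_{n,k}^2$ on the whole convex hull of $\mathscr F_k$.

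Since $(I-\Pi)\mathscr B^*=0$, the definition of $\widehat\Pi$ gives

$$\|(I-\widehat\Pi)\widehat{\mathscr B}\|_2\le\|(I-\Pi)\widehat{\mathscr B}\|_2\le\|\widehat{\mathscr B}-\mathscr B^*\|_2.$$

Therefore

$$\|\widehat\Pi-\Pi\|_2^2=2\|(I-\widehat\Pi)\Pi\|_2^2\le2\lambda_m^{-1}\|(I-\widehat\Pi)\mathscr B^*\|_2^2\le8\lambda_m^{-1}\|\widehat{\mathscr B}-\mathscr B^*\|_2^2.\qquad\square$$

### A.3. Proof of Theorem 4.2

For the upper bound, apply Proposition A.1 to $W=-\nabla\psi/p$, where $\psi$ is smooth, is supported in $B_0$ and has integral one. The lower bound for $m\le3$ was obtained in Section 2.1. Here we prove it for $m\ge5$. The case $m=4$ is treated in Section A.4.

In both arguments $(T,e)$ is a uniformly distributed orthonormal frame, so that $e$ is a unit vector with $Te=0$. For every frame and every $g\in\mathscr G_m$,

$$\Big|\sum_i(e^\top w_i)\,g(TX_i)\Big|\le b(w). \tag{A.1}$$

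Let $m\ge5$. Join two design points if their distance is at most $r_0=n^{-1/m}\log n$, and call the connected components *clusters*. A cluster with more than $d$ points contains $d+1$ points within distance $dr_0$ of one of them. Since $d(d-m)>m$, we have $n(nr_0^d)^d\to0$. By (B.2), w.h.p. every cluster has at most $d$ points.

For a cluster $K$, choose one of its points $x_K$ and put

$$s_K=\sum_{i\in K}w_i,\qquad M_K=\sum_{i\in K}w_i(X_i-x_K)^\top.$$

The matrix $M_K$ has rank less than $d$. By (2.1),

$$\sum_K(|s_K|+\|M_K\|)\ge d^{-1/2}. \tag{A.2}$$

Let $\theta^\top$ be the first row of $T$. The seminorm $M\mapsto\mathbf E|e^\top M\theta|$ vanishes only on multiples of $I$. By compactness, there is $c_0>0$ such that for all vectors $s$ and all *singular* matrices $M$,

$$\mathbf E\big(|e^\top s|+|e^\top M\theta|\big)\ge c_0(|s|+\|M\|). \tag{A.3}$$

Let $h=\eta n^{-1/m}$. Call $K$ *isolated* if $|T(X_i-X_j)|>2h$ whenever $i\in K$ and $j\notin K$. By (B.1) and (B.3), each cluster fails to be isolated for a proportion at most $Cnh^m=C\eta^m$ of the frames. Fix $\eta$ so that this is at most $c_0/2$.

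Take a smooth function $\chi$ supported in the unit ball, with $\chi(0)=1$, and set

$$g(u)=ch^2\sum_{K\text{ isolated}}\Big[1-\prod_{i\in K}\Big(1-\chi\Big(\frac{u-TX_i}{h}\Big)\Big)\Big]\big[\pm1\pm(u_1-\theta^\top x_K)\big].$$

The summands have disjoint supports, so $g\in\mathscr G_m$ for a small constant $c$. The first bracket equals one at the projected points of $K$ and zero at all other projected design points. With suitable signs for each $K$, (A.1) gives

$$b(w)\ge ch^2\sum_{K\text{ isolated}}\big(|e^\top s_K|+|e^\top M_K\theta|\big).$$

Each summand is at most $|s_K|+\|M_K\|$. Averaging over frames and using (A.2) and (A.3), we obtain $b(w)\ge cn^{-2/m}$. □

### A.4. The lower bound for m = 4

Dividing calibrated weights by $\sum_i|w_i|\ge1$ can only decrease $r(w)$. By (2.3), it is enough to prove the following.

**Proposition A.2.** *Let $m=4$ and let Assumptions 1 and 2 hold. There are $c,c_1>0$ such that w.h.p. all weights with $\sum_i|w_i|=1$ and $\sum_i|w_i|^2\le c_1\log n/n$ satisfy $b(w)\ge c(\log n/n)^{1/2}$.*

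We first introduce the test functions. Let $\phi$ be the $d$-fold Laplacian of a nonzero smooth radial function supported in the unit ball of $\mathbb R^4$, normalized by $\int\phi^2=1$. Let $\mathscr H$ be the set of powers of two in $[n^{-0.24},n^{-0.23}]$. Its cardinality $J$ is of order $\log n$.

For $h\in\mathscr H$ and $x\in[-1,1]^d$, put

$$k_x(T,u)=\phi\big((Tx-u)/h\big).$$

We write $\langle\cdot\rangle$ for the average over frames $(T,e)$ of the Lebesgue integral over $\{|u|\le\sqrt d+1\}$. This ball contains the support of each $k_x(T,\cdot)$.

**Lemma A.1.** *For every function $\Psi(T,e,u)$,*

$$\int\langle\Psi k_x\rangle^2P(dx)\le Ch^{4+d}\langle\Psi^2\rangle. \tag{A.4}$$

*Moreover, w.h.p., for all $h\in\mathscr H$ and all vectors $v_1,\dots,v_n$,*

$$\Big\langle\Big|\sum_iv_ik_{X_i}\Big|^2\Big\rangle\le Ch^4\sum_i|v_i|^2. \tag{A.5}$$

**Proof.** We have $\langle k_xk_y\rangle=h^4\kappa((x-y)/h)$, where $\kappa(z)=\mathbf E(\phi*\phi)(Tz)$. Fourier inversion and polar coordinates give

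$$\kappa(z)=c\int_{\mathbb R^d}\hat\phi(|\zeta|)^2\,|\zeta|^{4-d}\exp(i\zeta^\top z)\,d\zeta.$$

The function $\hat\phi(|\zeta|)^2|\zeta|^{4-d}$ is $|\zeta|^{3d+4}$ times a Schwartz function. Its derivatives up to order $d+1$ are integrable, so $|\kappa(z)|\le C(1+|z|)^{-d-1}$.

By Schur's test, the operator with kernel $\langle k_xk_y\rangle$ has norm at most $Ch^{4+d}$ on $L^2(P)$. This gives (A.4) by duality.

Since $d\ge5$, we have $n\cdot n^{-0.23d}\le n^{-0.15}$. By (B.2), w.h.p. no ball of radius $n^{-0.23}$ contains eight design points. The absolute row sums of the matrix $\langle k_{X_i}k_{X_j}\rangle$ are then at most $Ch^4$, which gives (A.5). □

**Proof of Proposition A.2.** We choose small constants $\gamma,\eta,c_1\in(0,1)$, in this order. Generic constants do not depend on $\eta$ or $c_1$. We set $A=c_1\log n$ and take $n$ large.

*Step 1: discretization.* Round the coordinates of $nw_i$ toward zero to multiples of $\eta$, where $\eta\sqrt d\le1/4$. The result lies in the deterministic set

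$$\mathscr A=\Big\{a\in(\eta\mathbb Z^d)^n:\ \tfrac34n\le\sum_i|a_i|\le n,\ \ \sum_i|a_i|^2\le An\Big\}.$$

Its cardinality is at most $\exp(n)\big(\sum_{z\in\eta\mathbb Z^d}\exp(-|z|)\big)^n=\exp(C_\eta n)$.

Fix $a\in\mathscr A$. Entries of length less than $1/4$ contribute at most $n/4$ to $\sum_i|a_i|$. So do entries of length greater than $4A$. For each power of two $t\in[1/4,4A]$, put

$$D_t=\{i:t\le|a_i|<2t\},\qquad \alpha_t=|D_t|/n.$$

Then $\sum_tt\alpha_t\ge1/8$, while $\sum_t(t^{-1/9}+t/A)\le C$. Hence some $t$ satisfies $t\alpha_t\ge c(t^{-1/9}+t/A)$. Fix such a $t=t(a)$ and write $D=D_t$ and $\alpha=\alpha_t$. Then

$$\alpha\ge c/A,\qquad t\alpha^{9/10}\ge c,\qquad t^2\alpha\ge c. \tag{A.6}$$

*Step 2: normalization.* For $h\in\mathscr H$ define

$$\mu=\alpha^{4/d},\qquad \Gamma=\frac\gamma t\sqrt{\frac{n\mu}{\alpha}},\qquad \xi_i=\frac{\Gamma\,e^\top a_i}{nh^2}\,k_{X_i},\qquad Q=\sum_{i\in D}\xi_i^2.$$

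For $i\in D$ we have

$$\frac{\Gamma|a_i|}{nh^2}\le Cn^{-0.02}\sqrt{\log n},\qquad \frac{\gamma^2\mu}{d\,n\alpha}\le\langle\xi_i^2\rangle\le\frac{4\gamma^2\mu}{d\,n\alpha}. \tag{A.7}$$

In particular, $\langle Q\rangle\ge\gamma^2\mu/d$.

By (B.3), $\langle k_{X_i}^2k_{X_j}^2\rangle\le Ch^8(h\vee|X_i-X_j|)^{-4}$. Split the sum over $j$ at distance $\alpha^{1/d}$, and apply (B.1) to the near points. W.h.p., for all $a$, $h$ and $i$,

$$\sum_{j\in D}(h\vee|X_i-X_j|)^{-4}\le C\big(n\alpha/\mu+h^{-4}\log n\big)\le Cn\alpha/\mu.$$

Consequently $\langle Q^2\rangle\le C\gamma^4\mu$, with $C$ independent of $\gamma$. We fix $\gamma$ so that

$$\langle Q^2\rangle\le\langle Q\rangle/10. \tag{A.8}$$

*Step 3: sequential selection.* We now discard a few terms so that the rest behave like martingale differences under $\langle\cdot\rangle$. Start with $S'=\sum_{i\notin D}\xi_i$ and $Q'=0$, and visit the indices $i\in D$ in increasing order. With the current values, put $\Psi=(1+Q')\sin S'$. *Accept* $i$ if

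$$|\langle\Psi\xi_i\rangle|\le n^{-1.02}\langle\Psi^2\rangle^{1/2}. \tag{A.9}$$

On acceptance, add $\xi_i$ to $S'$ and $\xi_i^2$ to $Q'$. Otherwise leave both unchanged.

Since $a$ is fixed, $X_i$ is independent of the design points used before it. By (A.4) and (A.7), the conditional mean of $\langle\Psi\xi_i\rangle^2$ is at most

$$Ch^9\langle\Psi^2\rangle\le Cn^{-2.07}\langle\Psi^2\rangle.$$

The conditional probability of rejection is therefore at most $Cn^{-0.03}\le n^{-0.02}$. Thus $N$ or more rejections occur with probability at most $2^nn^{-0.02N}$.

A union bound shows that w.h.p., *for all $a\in\mathscr A$ and all $h\in\mathscr H$*, at most $C'_\eta n/\log n$ indices are rejected. By (A.6), this number is at most $\eta^2|D|$ if $c_1$ is small enough in terms of $\eta$. From now on we work on this event and on the events where (A.5) and (A.8) hold.

*Step 4: fluctuations at one scale.* Let

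$$H(s,q)=(1+q)(1-\cos s)-q/2+q^2/4.$$

For $q\ge0$,

$$H_q+\tfrac12H_{ss}=\tfrac12(1-\cos s)+\tfrac q2(1+\cos s)\ge0.$$

Taylor's formula therefore gives, for $|z|\le1$,

$$H(s+z,q+z^2)-H(s,q)\ge(1+q)z\sin s-C(1+q)|z|^3.$$

Sum this over the accepted indices and integrate. The initial value of $H$ is nonnegative, and $\langle(1+Q)^2\rangle\le C$. By (A.7) and (A.9), the final values satisfy

$$\langle H(S',Q')\rangle\ge-n^{-0.01}.$$

On the other hand, $H(s,q)\le\frac32(1-\cos s)-\frac12q+\frac54q^2$. We have $Q'\le Q$, and Step 3 with (A.7) gives $\langle Q'\rangle\ge\langle Q\rangle/2$. Using (A.8), we find

$$\tfrac32\langle1-\cos S'\rangle\ge\langle Q\rangle/8-n^{-0.01}.$$

Since $\mu\ge\alpha\ge c/\log n$, it follows that $\langle S'^2\wedge1\rangle\ge c\mu$.

Now take $a$ to be the rounding of $nw$, and define

$$G_h=h^{-2}\sum_{i=1}^n(e^\top w_i)k_{X_i}.$$

The difference $\Gamma G_h-S'$ consists of the rounding errors and the rejected terms. By (A.5) and (A.6),

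$$\langle(\Gamma G_h-S')^2\rangle\le\frac{C\mu}{n\alpha t^2}\big(\eta^2n+\eta^2n\alpha t^2\big)\le C\eta^2\mu.$$

For a sufficiently small $\eta$ we conclude that

$$\langle\Gamma^2G_h^2\wedge1\rangle\ge c\mu\qquad\text{for every }h\in\mathscr H. \tag{A.10}$$

*Step 5: summation over scales.* Fix the frame. By (A.1) and the Hahn–Banach and Riesz theorems, there are measures $M_\beta$, indexed by multi-indices $|\beta|\le2$, whose total variations sum to at most $b(w)$ and which satisfy

$$\sum_i(e^\top w_i)g(TX_i)=\sum_{|\beta|\le2}\int\partial^\beta g\,dM_\beta,\qquad g\in C_c^2(\mathbb R^4).$$

Hence

$$G_h(u)=\sum_{|\beta|\le2}h^{2-|\beta|}\int h^{-4}(\partial^\beta\phi)\big((y-u)/h\big)\,M_\beta(dy).$$

Each $\partial^\beta\phi$ has integral zero, and $h^{2-|\beta|}\le1$. By (B.5), the set of $u$ with $\sum_hG_h(u)^2>y^2$ has measure at most $Cb(w)/y$. Since $\Gamma$ does not depend on $h$, summing (A.10) gives

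$$cJ\mu\le\Big\langle\Big(\Gamma^2\sum_hG_h^2\Big)\wedge J\Big\rangle\le\int_0^{\sqrt J}2y\,\frac{C\Gamma b(w)}{y}\,dy=2C\,\Gamma\,b(w)\sqrt J.$$

Therefore

$$b(w)\ge c\sqrt{J/n}\;t\,\alpha^{1/2+2/d}.$$

Since $d\ge5$, we have $1/2+2/d\le9/10$, and (A.6) completes the proof. □

### A.5. Proofs of Lemma 2.1 and Theorem 4.3

**Proof of Lemma 2.1.** Assume (a) and take trigonometric links. For $\zeta\ne0$, the real and imaginary parts of $\hat\nu(\zeta)$ lie in every $m$-dimensional subspace containing $\zeta$. As $m<d$, they are parallel to $\zeta$. This is (b).

Assume (b). The mollified field $\nu_\epsilon$ is smooth and curl-free, so $\nu_\epsilon=-\nabla\psi_\epsilon$. The complement of the $\epsilon$-neighborhood of $K$ is connected because $d\ge2$, so we may take $\psi_\epsilon=0$ there. By Poincaré's inequality, the $\psi_\epsilon$ are bounded in $W^{1,1}$. By Rellich's theorem a subsequence converges in $L^1$, and its limit satisfies (c).

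Under (c), $\int f\,d\nu=\int\psi\nabla f\,dx$ for $f\in C^1$. This gives (a) and the final assertion. □

**Proof of Theorem 4.3.** Let $W$ be admissible. By Lemma 2.1, the calibrated weights of Proposition A.1 satisfy $b(w)\le\Delta=o_P(n^{-1/2})$. They also satisfy $n\sum_iw_iw_i^\top\to\mathbf EWW^\top$ in probability. This proves the upper bound.

For the lower bound, fix a design sequence whose empirical law converges weakly to $P$, as happens almost surely. Suppose that $\liminf nR_n=\sigma^2v<\infty$. Along a subsequence, choose calibrated weights with $nr(w)\to\sigma^2v$.

By (2.3), $n\sum_i|w_i|^2$ is bounded. The measures $\sum_iw_i\delta_{X_i}$ thus have bounded total variation, and a further subsequence converges weakly to a measure $\nu$. For every continuous vector field $F$ and every $\Pi$, Cauchy–Schwarz gives in the limit

$$\Big|\int F^\top d\nu\Big|\le C\|F\|_{L^2(P)},\qquad \Big|\int F^\top(I-\Pi)\,d\nu\Big|\le\sqrt v\,\|F\|_{L^2(P)}.$$

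Hence $d\nu=W\,dP$ with $W\in L^2(P)$ and $\max_\Pi\mathbf E|(I-\Pi)W|^2\le v$. Since $b(w)\to0$, condition (a) of Lemma 2.1 holds. Calibration passes to the limit and gives $\int\psi=1$. So $W$ is admissible and $V(P)\le v$. □

### A.6. Proof of Corollary 4.1

Averaging over $\Pi$ gives

$$(1-m/d)\,\mathbf E|W|^2\le\max_\Pi\mathbf E|(I-\Pi)W|^2\le\mathbf E|W|^2. \tag{A.11}$$

The left inequality is an equality when $\mathbf EWW^\top$ is a multiple of $I$.

(i) Translate so that $\mathbf EX=0$. An admissible $W$ has $\mathbf EWX^\top=I$, and hence

$$\mathbf E|W|^2=d/s^2+\mathbf E|W-X/s^2|^2.$$

This proves the bound. By Lemma 2.1, the admissible set is closed in $L^2(P)$. So equality holds exactly when $X/s^2$ is admissible. By condition (b), this means that $(x_k\partial_j-x_j\partial_k)P=0$ for all $j,k$, which is rotation invariance.

(ii) The admissible functions are $W=-\nabla\psi/p$ with $\psi\in H_0^1(\Omega)$ and $\int\psi=1$. For these,

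$$1=\int\nabla\psi^\top\nabla u/p\le\big(\tau\,\mathbf E|W|^2\big)^{1/2},$$

with equality at $\psi=u/\tau$. Now apply (A.11). By uniqueness, $u$ inherits the symmetries of $p$. The symmetries in the statement then force $\mathbf EWW^\top$ to be a multiple of $I$.

(iii) The Dirichlet heat semigroup of the cube is a product of one-dimensional semigroups. Hence

$$\tau=\int_0^\infty q(t)^d\,dt,\qquad q(t)=\frac8{\pi^2}\sum_{j=1,3,5,\dots}j^{-2}\exp(-\pi^2j^2t/4).$$

As $t\to0$, a Riemann sum gives $-q'(t)\sim(\pi t)^{-1/2}$, so $1-q(t)\sim2\sqrt{t/\pi}$. Together with $q(t)\le\exp(-\pi^2t/4)$, this shows that $q(t)\le\exp(-c\sqrt t)$ for all $t$, with an absolute constant $c$. By dominated convergence,

$$d^2\tau=\int_0^\infty q(y/d^2)^d\,dy\ \longrightarrow\ \int_0^\infty\exp\big(-2\sqrt{y/\pi}\big)\,dy=\frac\pi2.$$

The claim follows from (ii).

(iv) If $W\,dP=-\nabla\psi$, then $\psi$ is constant off the support of $P$. A compactly supported $\psi$ therefore vanishes almost everywhere, and no admissible $W$ exists. □

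### A.7. Proof of Theorem 4.4

Use orthogonal coordinates $x=(u,v)$, with $u\in\mathbb R^m$ along the range of $\Pi_0$. For small $\rho$, the functions under consideration have the form $f=g(u+Av)$. Here $\|A\|\le C\rho$, and the derivatives of $g$ up to order two are bounded by $C$. The index space is $\{(y,A^\top y):y\in\mathbb R^m\}$, so

$$|(I-\Pi)(\beta_u,\beta_v)|\le|\beta_v-A^\top\beta_u|. \tag{A.12}$$

(i) We use a simplified version of one step of HJPS. Put $h=n^{-1/4}$. Take a box of fixed size in $B_0$ with sides parallel to the new axes. Pack it with cells of side $h$ in $u$ and of full length in $v$. There are of order $n$ cells, each with probability of order $1/n$.

Call a cell *good* if, after rescaling it to the unit cube, it contains $d+1$ design points spanning a simplex of volume at least $c$. For small $c$, each cell is good with probability bounded away from zero. By bounded differences, w.h.p. at least $c'n$ cells are good.

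In each good cell, interpolate the $d+1$ responses by an affine function. Let $\hat\beta$ be the average of the slopes. Its weights are calibrated, with $|w_{i,u}|\le C/(nh)$ and $|w_{i,v}|\le C/n$. By (A.12), $|(I-\Pi)w_i|\le C/n$.

On each cell, $f$ is within $Ch^2$ of an affine function whose slope lies in $\mathscr I$. The risk is therefore at most $Ch^4+C/n\le C/n$.

(ii) Let $p_0$ be the density of $u$. Let $\bar v(u)$ and $\Sigma(u)$ be the conditional mean and covariance of $v$.

An isotropic log-concave density in dimension at most four is bounded above by an absolute constant. It is also bounded below by an absolute constant on the centered ball of radius $1/9$ [Lovász and Vempala (2007), Theorem 5.14]. Apply this to $\sqrt3\,u$ and to $\sqrt3\,(u,e^\top v)$ for each unit vector $e$. We obtain an absolute constant $c_0>0$ such that $p_0(u)\ge c_0$ and $\Sigma(u)\succeq c_0I$ whenever $|u|\le c_0$.

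Let $a$ be a fixed smooth probability density supported in $\{|u|<c_0\}$. Define

$$W_v=\frac{a(u)}{p_0(u)}\Sigma(u)^{-1}\big(v-\bar v(u)\big),\qquad W_u=-\frac{\nabla a(u)}{p_0(u)}+\Big(\int\nabla a\;\bar v^\top\Big)W_v.$$

Conditioning on $u$ shows that $\mathbf EW=0$ and $\mathbf EWX^\top=I$. It also gives

$$\mathbf E|W_v|^2=\int\frac{a^2\operatorname{tr}\Sigma^{-1}}{p_0}\le c_0^{-2}\,d\int a^2.$$

By Taylor's formula,

$$\mathbf E(W_vf)=A^\top\!\int a\nabla g+O(\rho^2),\qquad \mathbf E(W_uf)=\int a\nabla g+O(\rho).$$

Thus (A.12) gives $|(I-\Pi)\mathbf E(Wf)|=O(\rho^2)=o(n^{-1/2})$. The calibrated weights of Proposition A.1 now yield

$$nR_n(\Pi_0,\rho)\le\sigma^2\mathbf E|W_v|^2+o_P(1).$$

The function $W$ is bounded uniformly in $\Pi_0$, so all the estimates used are uniform in $\Pi_0$. □

## Appendix B: Some standard inequalities

**Counting design points.** Let $P$ have a bounded density. Chernoff's bound on a grid of cells of volume $\log n/n$ shows that w.h.p. every ball of every radius $r$ contains at most $C(nr^d+\log n)$ design points. Summing over dyadic shells gives, for all $i$ and $0<r_0\le r_1$,

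$$\sum_{j:\,|X_i-X_j|\le r_1}(r_0\vee|X_i-X_j|)^{-m}\le C\big(nr_1^{d-m}+r_0^{-m}\log n\big). \tag{B.1}$$

A union bound gives

$$\mathbf P(\text{some design point has $k$ others within distance }r)\le n(Cnr^d)^k. \tag{B.2}$$

**Random projections.** An $m$-dimensional projection of the uniform law on the unit sphere of $\mathbb R^d$ has a bounded density near zero. Hence, for a uniformly distributed $T$,

$$\mathbf P(|Tz|\le h)\le C(h/|z|)^m. \tag{B.3}$$

**Chaining.** The sup-norm $\epsilon$-entropy of $\mathscr F_m$ on the cube is at most $C\epsilon^{-m/2}$. This follows from van der Vaart and Wellner (1996), Theorem 2.7.1, together with a net of matrices $T$. Consider any class with this entropy bound whose members are bounded by $\epsilon_0\le1$. Symmetrization and Dudley's inequality, applied conditionally on the design, give

$$\mathbf E\sup_f|Z_n(f)|\le C\|W\|_{L^2(P)}\Big(\eta+n^{-1/2}\int_\eta^{2\epsilon_0}\epsilon^{-m/4}\,d\epsilon\Big),\qquad0\le\eta\le\epsilon_0. \tag{B.4}$$

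**The weak Littlewood–Paley inequality.** Let $\varphi\in C_c^\infty(\mathbb R^4)$ have integral zero, and let $\varphi_h=h^{-4}\varphi(\cdot/h)$. For every finite set $\mathscr H$ of powers of two, every finite signed measure $M$ and every $y>0$,

$$\operatorname{Leb}\Big\{u:\sum_{h\in\mathscr H}(\varphi_h*M)(u)^2>y^2\Big\}\le\frac{C_\varphi\|M\|_{\mathrm{TV}}}{y}. \tag{B.5}$$

For absolutely continuous $M$, this is contained in Grafakos (2014), Theorem 6.1.2. The general case follows by mollifying $M$ and applying Fatou's lemma.
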